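# Quantifying Network Assistance for Every Latency Pattern: Near-Minimax Regret of Oblivious Bandits with Delayed Side Observations

Claude

*Autonomous unpublished manuscript*

**Abstract—** An end host sees the payoff of its own decision at once, while the network reports on other decisions late, partially, or never. We determine what such reports are worth. We allow an arbitrary known latency matrix, which specifies how long a host that plays arm $a$ waits for the payoff of arm $i$. For $K$ arms, $T$ slots and payoffs fixed in advance, we characterize the minimax regret against the best fixed arm up to a factor $O(\log^{7/2}(KT))$. The answer is one combinatorial quantity, valid for every matrix and horizon, and one algorithm attains it. It reveals two effects. First, delay need not be an additive cost: an instant scanning action combined with reports delayed by $C$ slots can give regret $\tilde\Theta((CT)^{1/3})$. Second, the direction of side observations can change the exponent of the regret when the independence numbers are unchanged. For $\beta$-Hölder payoffs on an interval and complete reports delayed by $C$, the same method gives the minimax rate $\tilde\Theta(\sqrt T+C^{(\beta+1)/(2\beta+1)})$.

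## I. Introduction

Choosing a channel, a path or a sending rate is a multi-armed bandit (MAB) problem, but the host is rarely limited to its own measurements. Dai, Wang, Ye and Lui [1] proposed combining bandit learning with *network-assist* signals. Their signal names the current state and a promising set of arms, and arrives within $C$ slots. They prove regret upper bounds for discrete and continuous arms, with a charge of $O(C)$ per state change.

Their work raises a more general question: **given a system of assistance, how much regret does it remove?** A real network offers several sources of information with different reach and speed. A database covers every channel but is stale. A wideband scan is immediate but uses up a slot. Sending at a high rate shows what lower rates would have earned, but not conversely.

We study this question for signals that carry measurements, described by a matrix of latencies. The closest theory, that of feedback graphs [2]–[5], covers latencies in $\{0,\infty\}$. Work on delayed feedback [6]–[9] mostly delays the host's own observation as well.

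It is tempting to solve, for each $d$, the undelayed problem of horizon $d$ with the reports that arrive within $d$ slots, and then take the worst $d$. This gives the wrong answer. An environment can present a new group of poorly observed arms in every period, so that the host pays to inspect all of them. Our contributions are as follows.

1) We define the *blindness index* $\rho$ of a latency matrix, which measures this repeated cost. For oblivious payoffs and immediate own feedback, the minimax regret lies between $\rho/32$ and $O(\rho\log^{7/2}(KT))$. No symmetry or large-horizon assumption is needed.

2) We give an algorithm, Probe-and-Shortlist (PAS), that attains the upper bound without computing $\rho$.

3) For Hölder payoffs on an interval with uniformly delayed complete reports, we determine the minimax rate up to logarithms.

4) We compute $\rho$ for models of channel selection and rate control, and obtain the two effects stated in the abstract.

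## II. System Model and Problem Formulation

There are $K\ge2$ arms and $T\ge2$ slots. Before play, the environment fixes arbitrary payoffs $u_t(i)\in[0,1]$, so it is non-stationary but *oblivious*. Write $S_t(i)=\sum_{s\le t}u_s(i)$.

The assistance is a known matrix $\lambda(a,i)\in\{0,1,2,\dots,\infty\}$ with $\lambda(a,a)=0$. If the agent plays $a_t$ in slot $t$, it receives the time-stamped value $u_t(i)$ at the end of slot $t+\lambda(a_t,i)$. The minimax regret is
$$R^*(\lambda,T)=\inf_{\text{policy}}\ \sup_{u}\ \Big(\max_i S_T(i)-\mathbb E\sum_{t=1}^T u_t(a_t)\Big).$$

Let $G_d$ be the directed graph with an edge $a\to i$ when $\lambda(a,i)<d$. In that case we say that $a$ *sees* $i$. The in- and out-neighborhoods are $\mathrm{In}_d(i)$ and $\mathrm{Out}_d(a)$, and each contains the arm itself. For a vector $x$ and a set $A$, write $x(A)=\sum_{a\in A}x_a$, and let $|x|$ be the sum of all coordinates.

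**Definition 1.** Let $1\le d\le T$ and $q\ge1$ be integers. A *$(d,q)$-blind family* is a sequence of disjoint, possibly empty sets of arms $I_1,\dots,I_{\lfloor T/d\rfloor}$, called layers, such that in $G_d$:

- **(B1)** no arm of $I_w$ is seen by another arm of $I_w\cup I_{w+1}\cup\cdots$;
- **(B2)** each of the $K$ arms sees at most $q$ arms of any one layer.

Its size is $n=\sum_w|I_w|$. The *blindness index* is
$$\rho(\lambda,T)=\max\ \min\Big\{\frac dq,\ \sqrt{dn}\Big\},\tag{1}$$
where the maximum is over all $d$, $q$ and $(d,q)$-blind families.

Layer $I_w$ holds the arms that might pull ahead in the $w$-th window of $d$ slots. By (B1), the arms of later layers cannot monitor them in time. By (B2), no outside arm can monitor many at once. A single arm with $d=T$ and $q=1$ shows that $\rho\ge\sqrt T$.

In the continuous model the arms form $[0,1]$, and $|u_t(x)-u_t(x')|\le|x-x'|^\beta$ for a fixed $\beta\in(0,1]$. The agent sees its own payoff at once and the whole function $u_t$ at the end of slot $t+C$, where $1\le C\le T$.

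The notation $\tilde O,\tilde\Theta$ hides powers of $\log(KT)$, or of $\log T$ for continuous arms.

## III. Algorithm Design

PAS separates measuring from earning. *Probe* slots keep rough estimates of the cumulative payoffs. The other slots run a bandit algorithm on a short list of arms that are nearly best after a random shift. The estimates are used only to choose which arms to probe and to list, so they need not be precise.

### A. Discrete Arm Space Algorithm

PAS takes a scale $\bar\rho\ge\sqrt T$ and graphs $G_d$ with all self-loops. To cover continuous arms too, we allow inexact reports.

**(A1)** Playing $a\in\mathrm{In}_d(i)$ in slot $s$ yields, by the end of slot $s+d$, a *level-$d$ reading* for $i$. This is a number in $[0,1]$, fixed in advance, within $\bar\rho/d$ of $u_s(i)$.

The graphs of Section II satisfy (A1) with exact readings. Set
$$\ell=10\lceil\log_2(KT)\rceil,\qquad n_j=2^j\lceil80\ell\bar\rho\rceil,\qquad \varepsilon_j=3\ell^{3/2}n_j,\qquad \Delta_j=20\ell\varepsilon_j .$$
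Let $J$ be the least $j\ge0$ with $n_j>T$. For $0\le j\le J$, let $D_j=\{n_j,2n_j,4n_j,\dots\}\cap[1,T]$. Then $|D_j|\le\ell$ and $2(J+1)\le\ell$.

**Classes.** After slot $t$, arm $i$ has a class $\chi_t(i)\in\{0,\dots,J\}$, which starts at $0$ and never decreases. An arm moves to a higher class when it falls far behind, and is then measured less accurately. The *pools* of scale $j$ are
$$P_j(t)=\{i:\chi_t(i)\le j\},\qquad Q_j(t)=\{i:\chi_t(i)=j\}.$$

**Probing.** For each $j$ and $d\in D_j$, a separate copy of COVER runs on $G_d$ with $q=\lfloor d/(2\bar\rho)\rfloor$. It is called at the start of each of the first $\lfloor T/d\rfloor$ windows of $d$ slots, with $V_w$ equal to the current pool $P_j$.

COVER can *buy* probing weight $x_a$ on an arm of the pool, which lasts until that arm leaves. It can also *rent* weight $h_a$ on any arm for one window.

> **Subroutine 1: COVER.** Initially $x_i=z_i=1/K$ and $c_i=0$ for all $i$. In window $w$:
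>
> 1. Let $U_w=\{i\in V_w:\ c_i=0,\ x(\mathrm{In}_d(i)\cap V_w)<1\}$.
> 2. For each $a\in V_w$, multiply $x_a$ by $1+m_{a,w}$, where $m_{a,w}=\min\{1,z(\mathrm{Out}_d(a)\cap U_w)\}$.
> 3. Give each $i\in U_w$ a *grant*: set $c_i\leftarrow z_i$, then $x_i\leftarrow x_i+z_i$, then $z_i\leftarrow2z_i$.
> 4. Maximize $\sum_{i\in V_w}y_i$ subject to $0\le y_i\le c_i$ and $y(\mathrm{Out}_d(a)\cap V_w)\le q$ for every arm $a$. Let $h_a\ge0$ be optimal dual multipliers of the latter constraints.
> 5. Record the *payments* $y_{i,w}=y_i$ and set $c_i\leftarrow c_i-y_i$ for $i\in V_w$.

Let $Y$ be the total of all payments in a copy so far. Its *budget* is
$$Y\le128\,\ell\bar\rho^2/d.\tag{2}$$
The probability of probing arm $a$ in slot $t$ is
$$e_t(a)=\sum_{j,d}\frac d{n_j^2}\Big(x^{j,d}_a\,\mathbb I\{a\in P_j(t-1)\}+h^{j,d}_a\Big),\tag{3}$$
summed over the copies with $t\le d\lfloor T/d\rfloor$. Appendix A shows that (2) implies $|e_t|\le1/6$.

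**Estimation.** Fix $i$, $j$ and a time $t$. Level $d\in D_j$ is *usable* for slot $s$ if $s+d\le t$ and $e_s(\mathrm{In}_d(i))\ge d/n_j^2$. Let $d_s$ be the largest usable level. Omitting the slots that have none, define
$$\hat S_{j,t}(i)=\sum_{s\le t}\frac{\mathbb I\{\text{slot }s\text{ probes an arm of }\mathrm{In}_{d_s}(i)\}}{e_s(\mathrm{In}_{d_s}(i))}\times(\text{level-}d_s\text{ reading for }i).\tag{4}$$

**Selection.** Non-probe slots use the specialist update [10], a weight floor as in fixed share [11], and implicit exploration [12], [13].

> **Subroutine 2: SELECT.** Let $\eta=1/\sqrt T$, and start with all weights $\omega_i=0$. Given the shortlist $\mathcal L_t$:
>
> 1. Set $\omega_i\leftarrow\max\{\omega_i,1\}$ for $i\in\mathcal L_t$, and let $p_t\propto\omega$ on $\mathcal L_t$.
> 2. If slot $t$ is not a probe, play $a_t\sim p_t$.
> 3. Let $\displaystyle \hat v_t(i)=\frac{(1-u_t(i))\,\mathbb I\{\text{no probe},\ a_t=i\}}{(1-|e_t|)p_t(i)+\eta}$.
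> 4. For $i\in\mathcal L_t$, multiply $\omega_i$ by $e^{-\eta\hat v_t(i)}\big/\sum_a p_t(a)e^{-\eta\hat v_t(a)}$.

> **Algorithm 1: PAS.** Draw independent exponential variables $\xi_i$ of mean $1$. For $t=1,\dots,T$:
>
> 1. Call each copy of COVER whose window starts now. **Halt** if a copy violates (2).
> 2. For each $j$ and $F\in\{P_j(t-1),Q_j(t-1)\}$, list the arms of $F$ whose score $\hat S_{j,t-1}(i)+4\varepsilon_j\xi_i$ is within $4\varepsilon_j$ of the largest score in $F$. Let $\mathcal L_t$ be the union of these lists.
> 3. With fresh randomness, probe arm $a$ with probability $e_t(a)$, and make no probe with probability $1-|e_t|$. Run SELECT.
> 4. Compute (4) and $M_t=\max_i\big(\hat S_{\chi_{t-1}(i),t}(i)-\varepsilon_{\chi_{t-1}(i)}\big)$.
> 5. For each $i$, start from $j=\chi_{t-1}(i)$ and increase $j$ while $j<J$ and $\hat S_{j,t}(i)+\varepsilon_j<M_t-\Delta_j$. Set $\chi_t(i)=j$.

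The full policy starts with $\bar\rho=\sqrt T$. Whenever PAS halts, it doubles $\bar\rho$ and starts afresh on the remaining slots, keeping the parameter $T$.

### B. Continuous Arm Space Algorithm

Take a uniform grid of $K=\lceil T^{1/\beta}\rceil+1$ points, and run PAS once with
$$\bar\rho=2\big(\sqrt T+C^{(\beta+1)/(2\beta+1)}\big).$$
For $d>C$, let $G_d$ be complete, with readings taken from the network's reports. For $d\le C$, put $a\to i$ when $|a-i|^\beta\le\bar\rho/d$, and use the agent's own payoff as the reading. Condition (A1) holds in both cases. The resolution is thus coarsest for the most recent slots.

## IV. Theoretical Analysis

Both upper bounds follow from one statement, proved in Appendix A.

**Proposition 1.** *Assume (A1) and oblivious payoffs.*

*(a) Against any fixed arm, the expected regret of PAS up to its halting, or up to any fixed earlier deadline, is at most $\Delta_0+1=O(\bar\rho\,\ell^{7/2})$.*

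*(b) Suppose that, for every $2\bar\rho\le d\le T$, all $(d,\lfloor d/(2\bar\rho)\rfloor)$-blind families of $G_d$ have size at most $\bar\rho^2/d$. Then PAS never halts.*

### A. Performance Guarantee for Discrete Arms

**Theorem 1.** *For all $K,T\ge2$, every known latency matrix with zero diagonal, and oblivious payoffs in $[0,1]$,*
$$\frac{\rho(\lambda,T)}{32}\ \le\ R^*(\lambda,T)\ \le\ c\,\rho(\lambda,T)\log^{7/2}(KT),$$
*where $c$ is an absolute constant. PAS with doubling attains the upper bound.*

**Remark 1.** The policy uses polynomially many arithmetic operations and linear programs, and never searches for a blind family. The proof is in Appendix B.

**Remark 2.** If all latencies are $0$ or $\infty$, replacing a family by its largest layer and $d$ by $T$ cannot decrease (1). Hence $\rho=\max_I\min\{T/q(I),\sqrt{T|I|}\}$, where $I$ ranges over nonempty independent sets and $q(I)$ is the most members of $I$ that one arm sees. If $\alpha$ is the independence number and $T\ge\alpha^3$, this equals the classical rate $\sqrt{\alpha T}$ [3]. For other horizons it is, up to logarithms, another expression for the rate in [5].

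**Remark 3.** Suppose that, as in [1] but without signal delay, a state label from a sequence fixed in advance is announced before each slot. Run one copy of the policy per state, with horizons $2,4,8,\dots$. Latencies only shrink on a state's own clock, and $\rho$ is nondecreasing in $T$. The regret against the best arm of each state is therefore $\tilde O(\sum_s\rho(\lambda,T_s+1))$, where $T_s$ counts the slots in state $s$.

### B. Performance Guarantee for Continuous Arms

**Theorem 2.** *In the continuous model with oblivious $\beta$-Hölder payoffs and $1\le C\le T$, let $\rho_\beta=\sqrt T+C^{(\beta+1)/(2\beta+1)}$. The minimax regret is $\Omega(\rho_\beta)$ and $O(\rho_\beta\log^{7/2}T)$, with constants depending only on $\beta$.*

**Remark 4.** Without reports, the exponent of $T$ is $(\beta+1)/(2\beta+1)$ [14], as it is in the bound of [1]. For Lipschitz payoffs, reports as late as $C=T^{3/4}$ reduce the regret from order $T^{2/3}$ to $\tilde O(\sqrt T)$. The proof is in Appendix C.

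## V. Optimizing Network Applications

We evaluate (1) for idealized versions of the two applications in [1]. The results are analytical, and we report no simulations.

### A. Wireless Network Channel Selection

**Model mapping.** Arms are channels. A spectrum database reports channel qualities after a delay, whichever channel was used. The radio may also have a wideband action that reveals all channels at once.

**Corollary 1.** *(a) Let $\lambda(a,i)=C_i$ for $a\ne i$, where $T\ge C_1\ge\dots\ge C_K$. Then*
$$R^*=\tilde\Theta\Big(\sqrt T+\max_n\min\{C_n,\sqrt{nC_n}\}\Big).$$
*(b) Let $\lambda(1,i)=0$ for all $i$, and let all other off-diagonal latencies equal $C\in[1,T]$. Then*
$$R^*=\tilde\Theta\Big(\sqrt T+\min\{\sqrt{KC},\,(CT)^{1/3}\}\Big).$$

*Proof.* (a) Two arms with $C_i<d$ see each other. A blind family therefore has size at most $1+|\{i:C_i\ge d\}|$, which gives the upper bound on $\rho$. Conversely, the single layer $\{1,\dots,n\}$ is $(C_n,1)$-blind when $C_n\ge1$.

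(b) For $d>C$, families have size at most $1$. For $d\le C$, arm $1$ sees every layer in full, so $n\le\min\{K,qT/d\}$. The upper bound follows from $\min\{d/q,\sqrt{qT}\}\le(dT)^{1/3}$.

If $C\le\sqrt T$, the lower bound is $\rho\ge\sqrt T$. Otherwise take $d=C$ and $q=\lceil(C^2/T)^{1/3}\rceil$. Place $\min\{K-1,q\lfloor T/C\rfloor\}$ arms other than arm $1$ in layers of size at most $q$. ∎

Take $K=T$ and $C=T^{3/4}$ in part (b). Undelayed reports would give regret $\tilde\Theta(T^{1/2})$. One window of $C$ slots without the database costs $\tilde\Theta(C^{2/3})=\tilde\Theta(T^{1/2})$. Yet the minimax regret is $\tilde\Theta(T^{7/12})$, polynomially more than the sum of the two.

### B. Rate-Based Congestion Control

**Model mapping.** A sender chooses one of $m$ paths and one of $N$ rates, with $mN\ge2$. Under *one-sided* feedback, it immediately learns the payoffs of its own rate and all lower rates on that path. Under *two-sided* feedback, it learns all rates on that path, for example from an explicit capacity field. Everything else is reported after $C\in[1,T]$ slots.

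**Corollary 2.** *The minimax regrets are*
$$\text{one-sided: }\ \tilde\Theta\big(\sqrt T+\min\{C,\sqrt{mT},\sqrt{mNC}\}\big),\qquad \text{two-sided: }\ \tilde\Theta\big(\sqrt T+\min\{C,\sqrt{mC}\}\big).$$

*Proof.* Only $d\le C$ can contribute more than $\sqrt T$. With two-sided feedback, a family has at most one arm per path, and one such layer is $(C,1)$-blind.

With one-sided feedback, each *layer* has at most one arm per path, so $n\le m\min\{N,\lfloor T/d\rfloor\}$. Equality holds with $q=1$ if $I_w$ consists of the $w$-th highest rate of every path. ∎

The two systems have the same independence number at every time scale. Without the delayed reports, both have regret $\tilde\Theta(\min\{T,\sqrt{mT}\})$. With $m=N=T^{1/4}$ and $C=T^{3/4}$, the reports reduce the two-sided regret from order $T^{5/8}$ to $T^{1/2}$ and leave the one-sided regret at $T^{5/8}$.

## VI. Related Work

Mannor and Shamir [2] introduced feedback graphs, and Alon et al. [3], [4] determined their regret for long horizons. The closest result to Theorem 1 is that of Kocák and Carpentier [5], who treat undelayed graphs at every horizon. The distinction between exploring with good arms and paying for informative bad arms appears there. Ordered layers are unnecessary without delay, by Remark 2.

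If all feedback is delayed by $C$, the full-information regret is of order $\sqrt{(C+1)T\log K}$ [6], and the bandit regret is $\tilde\Theta(\sqrt{(K+C)T})$ [7], [8]. Arm-dependent delays are studied in [9]. In the cooperative model of [7], agents see their own losses at once, but the Exp3-Coop algorithm uses them only after the communication delay.

Several of our ingredients have known sources. Random shifts of cumulative payoffs come from [15]. The fact that exponential shifts leave few near-leaders is from [16]. The multiplicative step in COVER follows online set cover [17], combined with the familiar rent-or-buy principle. Random thinning to obtain a poorly observed independent set is used in [4]. Rechecking discarded arms at a reduced rate appears in [18]. Our lower bounds use the change-of-measure method of [19].

## VII. Conclusion

With oblivious payoffs and immediate own feedback, the blindness index determines the minimax regret of every known pattern of delayed side observations, up to logarithms. A designer can use it to check whether a new signal changes the achievable rate. We have not optimized the logarithmic factor. Unknown latencies and payoffs that react to the agent remain outside the analysis.

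## Appendix

### A. Proof of Proposition 1

**Lemma 1.** *Run COVER with $q\ge\ell$ on any sets $V_1\supseteq\dots\supseteq V_k$, where $k\le\lfloor T/d\rfloor$. Let $x^w,h^w$ be the weights in force in window $w$, and let $X=|x^k|$.*

*(a) $X\le3+4Y$ and $q\sum_w|h^w|\le Y$.*

*(b) For each $i$, at most $\lceil\log_2K\rceil$ windows $w<k$ satisfy both $i\in V_{w+1}$ and $x^w(\mathrm{In}_d(i)\cap V_{w+1})+h^w(\mathrm{In}_d(i))<1$.*

*(c) There is a $(d,q)$-blind family of size at least $Y/(64\ell)-1$.*

*Proof.* Between calls, $x_i\ge z_i$, and $z_i$ equals $1/K$ plus the past grants to $i$. An arm of $U_w$ has $x_i<1$. Hence every grant is less than $1$, and each arm receives at most $\lceil\log_2K\rceil$ grants.

(a) An arm's grants double, and all but the last are fully paid out. All grants therefore total at most $1+2Y$. Step 2 adds weight at most
$$\sum_{i\in U_w}z_i\,x(\mathrm{In}_d(i)\cap V_w)\le z(U_w),$$
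and step 3 adds $z(U_w)$. So $X\le1+2(1+2Y)$.

The dual program in step 4 minimizes $q|h|+\sum_ic_i\nu_i$ subject to $h(\mathrm{In}_d(i))+\nu_i\ge1$ for $i\in V_w$ and $h,\nu\ge0$. Strong duality gives $q|h^w|\le\sum_iy_{i,w}$.

(b) In such a window $\nu_i>0$, so complementary slackness shows that $i$ pays all its credit. Then $i\in U_{w+1}$, and $i$ receives a grant.

(c) Call a pair $(i,w)$ with $y_{i,w}>0$ a *token*. Its *batch* $b(i,w)\le w$ is the window in which the credit being spent was granted. Independently, keep each batch with probability $1/(4\ell)$, and mark each token with probability $y_{i,w}/8$. A token is *chosen* if it is marked and its batch is kept.

An ordered pair of distinct chosen tokens $(a,w'),(i,w)$ is a *conflict* if $w'\ge w$ and $a$ sees $i$. This includes the case $a=i$. For all conflicts simultaneously, delete $(a,w')$ if $b(a,w')>b(i,w)$, and delete $(i,w)$ otherwise. We bound the probability of each kind of deletion, conditional on the token being chosen.

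*First kind.* Fix $(a,w')$ and a batch $b<b(a,w')$. Then $a\in V_b$. The probability that batch $b$ has a chosen token seen by $a$ is at most $m_{a,b}/(4\ell)$.

Whenever $m_{a,b}>0$, arm $a$ sees a member of $U_b$, so $x_a<1$ before step 2 and $x_a<2$ after it. Since $1+m\ge2^m$ on $[0,1]$, we get $\sum_bm_{a,b}\le\log_2(2K)\le\ell$. The deletion probability is at most $1/4$.

*Second kind.* Fix $(i,w)$, with batch $b$. A token $(a,w')$ that can delete it has batch at most $b$. Also $a\in\mathrm{In}_d(i)\cap V_b$, because $w'\ge w\ge b$.

With weights evaluated at step 1 of window $b$, the grants to $a$ in batches up to $b$ total at most $2z_a\le2x_a$. Since $i\in U_b$, the payments of all these tokens total less than $2$. The probability that any of them is marked is at most $1/4$.

The expected number of surviving tokens is therefore at least $\frac12\cdot\frac1{4\ell}\cdot\frac Y8$. Let $I_w$ consist of the arms of the surviving tokens of window $w$. No conflict survives, so these sets are disjoint and satisfy (B1).

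For fixed $a$ and $w$, the number of marked tokens of window $w$ seen by $a$ is a sum of independent indicators with mean at most $q/8$. It reaches $q$ with probability at most $(q/8)^q/q!\le2^{-\ell}$. There are at most $KT$ pairs $(a,w)$ and at most $KT$ tokens. Outcomes that violate (B2) thus contribute at most $(KT)^22^{-\ell}\le1$ to the expected size. Some other outcome has the claimed size. ∎

**Proof of part (b).** Every copy has $d\ge80\ell\bar\rho$, so $q\ge\ell$ and $q\ge d/(4\bar\rho)$. Lemma 1(c) and $\bar\rho^2\ge T\ge d$ give
$$Y\le64\ell(\bar\rho^2/d+1)\le128\ell\bar\rho^2/d,$$
which is (2). ∎

For part (a), let $\tau$ be the number of slots played. Whether slot $t$ is played is decided before that slot. All processes below are stopped at $\tau$, and $X,Y$ include only calls made for slots that were played. By (2) and Lemma 1(a),
$$\sum_{d\in D_j}\frac d{n_j^2}\big(X^{j,d}+Y^{j,d}\big)\le\frac{643\,\ell^2\bar\rho^2}{n_j^2}\le\frac{4^{-j}}8.\tag{5}$$
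In particular $|e_t|\le1/6$. Define
$$B_t=\sum_{s\le t}\langle p_s,u_s\rangle,\qquad R_t(i)=S_t(i)-B_t .$$

**Lemma 2.** *With probability at least $1-1/T$, the following hold up to time $\tau$.*

*(a) $|\hat S_{j,t}(i)-S_t(i)|\le\varepsilon_j$ whenever $i\in P_j(t-1)$.*

*(b) $\xi_i\le\ell$ for all $i$, and $|\mathcal L_t|\le3\ell^2$ for all $t$.*

*(c) $R_t(i)-R_r(i)\le\varepsilon_0$ whenever $i$ is shortlisted in all slots $r+1,\dots,t$.*

*Proof.* (a) Fix $i,j,t$, and suppose that $i\in P_j(t-1)$. Consider a slot $s\le t-d$ for which level $d$ is unusable. Its window ends before slot $t$. By (3) and the nesting of the pools, this window is either the last one run or one of those counted in Lemma 1(b). Adding the last $d$ slots, level $d$ is unusable for at most $(\lceil\log_2K\rceil+2)d\le\ell d$ slots.

It follows that at most $\ell n_j$ slots are omitted from (4). This also holds if $D_j$ is empty, since then $T<n_j$. At most $2\ell d$ slots have $d_s=d$, because for these slots level $2d$ is unusable or $2d>T$. The total bias is therefore at most $\ell n_j+2\ell^2\bar\rho$, and the total conditional variance is at most
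$$\sum_{d\in D_j}2\ell d\cdot\frac{n_j^2}d\le2\ell^2n_j^2 .$$

Each summand of (4) lies in $[0,n_j]$, and $d_s$ is determined before slot $s$. We apply Freedman's inequality [20]: for martingale differences bounded by $b$, the probability that the total conditional variance is at most $v$ and the absolute sum exceeds $\sqrt{2v\ell}+2b\ell/3$ is at most $2e^{-\ell}$. Outside such an event, the error is at most
$$2\ell^{3/2}n_j+\tfrac53\ell n_j+2\ell^2\bar\rho\le\varepsilon_j .$$

(b) Each $\xi_i$ exceeds $\ell$ with probability $e^{-\ell}$. The estimates, the pools and $\tau$ depend only on the probe randomness, so they are independent of $\xi$. Condition on them, and fix a slot and a pool with more than $3\ell$ arms.

As in [16], condition also on the identities of the top $3\ell$ arms and on the next highest score. By memorylessness, each top arm independently exceeds that score by more than $4\varepsilon_j$ with probability at least $1/e$. The list thus has more than $3\ell$ arms with probability at most $(1-1/e)^{3\ell}\le e^{-\ell}$. There are at most $\ell$ pools.

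(c) Put $v_s=1-u_s$ and $Z_s=\langle p_s,\hat v_s\rangle-\frac\eta2\langle p_s,\hat v_s^2\rangle$, which lies in $[0,2]$. Step 4 of SELECT preserves the total weight, so all weights stay at most $KT$. A shortlisted arm has weight at least $1$ after step 1, and that step never lowers a weight. Since $-\ln\langle p_s,e^{-\eta\hat v_s}\rangle\ge\eta Z_s$, we obtain
$$\sum_{s=r+1}^t\big(Z_s-\hat v_s(i)\big)\le\frac{\ln(KT)}\eta .$$

Write $\mathbb E_s$ for expectation given the past and $\xi$. As $1-|e_s|\ge1/2$,
$$\mathbb E_s\langle p_s,\hat v_s\rangle\ge\langle p_s,v_s\rangle-2\eta|\mathcal L_s|,\qquad \mathbb E_s\langle p_s,\hat v_s^2\rangle\le2|\mathcal L_s| .$$
By the Azuma–Hoeffding inequality, $\sum_{s=r+1}^t(\mathbb E_sZ_s-Z_s)\le\sqrt{2T\ell}$ except with probability $e^{-\ell}$.

As in [13], the inequality $z/(1+z)\le\ln(1+z)$ gives $\mathbb E_se^{\eta\hat v_s(i)}\le1+\eta v_s(i)$. Markov's inequality then gives $\sum_{s=r+1}^t(\hat v_s(i)-v_s(i))\le\ell/\eta$ except with probability $e^{-\ell}$. Combining these bounds with (b),
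$$R_t(i)-R_r(i)\le2\ell\sqrt T+9\ell^2\sqrt T+\sqrt{2T\ell}\le\varepsilon_0 .$$

A union bound over all the events above costs at most $6\ell KT^2e^{-\ell}\le1/T$. ∎

The rest of the argument is deterministic on this event. Put $M_0=-\varepsilon_0$. Steps 4 and 5 of PAS and Lemma 2(a) give, for $i\in P_j(t)$,
$$M_t\le\max_aS_t(a),\qquad M_t-\Delta_j-2\varepsilon_j\le S_t(i)\le M_t+2\varepsilon_j.\tag{6}$$
For an arm of class $J$, the lower bound holds because $\Delta_J>T$. Moreover, if $i$ enters $Q_j$ at time $t$, where $j\ge1$, then
$$S_t(i)\le M_t-\Delta_j/2.\tag{7}$$

**Lemma 3.** *Let $F$ be $P_j$ or $Q_j$, and let $s\le t\le\tau$. Let $A$ be the largest value of $R_r(a)$ over pairs for which either $r=s$ and $a\in F(s)$, or $a$ enters $F$ at time $r\in(s,t]$. Then $R_t(i)\le A+\Delta_j/4$ for all $i\in F(t)$.*

*Proof.* Put $\phi_r(a)=R_r(a)+4\varepsilon_j\xi_a$ and $\Phi_r=\max_{a\in F(r)}\phi_r(a)$. Call $a$ *near* at time $r$ if $a\in F(r)$ and $\phi_r(a)\ge\Phi_r-2\varepsilon_j$. By Lemma 2(a), an arm that is near at time $r<\tau$ is shortlisted in slot $r+1$.

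Let $t'$ maximize $\Phi$ over $[s,t]$, and let arm $a$ attain $\Phi_{t'}$. Take the smallest $r\ge s$ such that $a$ is near at all times $r,\dots,t'$. Lemma 2(c) gives $\Phi_{t'}\le\phi_r(a)+\varepsilon_0$.

Suppose that $r>s$ and $a\in F(r-1)$. Then $a$ is not near at time $r-1$, so
$$\Phi_{r-1}>\phi_{r-1}(a)+2\varepsilon_j\ge\phi_r(a)-1+2\varepsilon_j\ge\Phi_{t'} .$$
This contradicts the choice of $t'$. Hence $r=s$ or $a$ enters at time $r$, and $R_r(a)\le A$. Therefore
$$R_t(i)\le\Phi_{t'}\le A+4\ell\varepsilon_j+\varepsilon_0\le A+\Delta_j/4.\qquad∎$$

**Proof of part (a).** *Step 1: the agent keeps a lead over arms of high class.* Let $\bar R=\max_{t\le\tau,\,i}R_t(i)$. Apply Lemma 3 to $Q_j$ with $s=0$.

No arm enters $Q_0$, so arms of class $0$ satisfy $R_t(i)\le\Delta_0/4$. For $j\ge1$ the pool starts empty, and (6) and (7) give $A\le\bar R-\Delta_j/2$. Arms of class $j$ thus satisfy $R_t(i)\le\bar R-\Delta_j/4$. The maximum $\bar R$ is therefore attained in class $0$. For all $t$ and $i$, it follows that
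$$R_t(i)\le\Delta_0/4,\qquad \Delta_{\chi_t(i)}\le2\Delta_0-4R_t(i).\tag{8}$$

*Step 2: the final lead bounds every earlier lead.* Fix the comparator $i^*$, and put $R=R_\tau(i^*)$ and $j^*=\chi_\tau(i^*)$. No arm enters $P_{j^*}$. For every $s\le\tau$, Lemma 3 and (6) give
$$R\le M_s-B_s+2\varepsilon_{j^*}+\Delta_{j^*}/4\le M_s-B_s+\Delta_{j^*}/2 .$$
Together with (8), this yields
$$B_s-M_s\le W:=\Delta_0-3R,\qquad W\ge0.\tag{9}$$

*Step 3: the cost of probing.* Suppose that $a\in P_j(t-1)$ and $s\le t$. By (6), (8) and (9),
$$\sum_{r=s}^t\big(\langle p_r,u_r\rangle-u_r(a)\big)=R_{s-1}(a)-R_t(a)\le\frac{\Delta_0}4+1+W+\Delta_j+2\varepsilon_j\le W+2\Delta_j .$$
A bought weight $x^{j,d}_a$ never decreases. Each of its increments is used in (3) on a single interval of slots, throughout which $a\in P_j$. By (5), the total cost of the bought weights, relative to playing $p_t$, is at most
$$\sum_j\frac{4^{-j}}8(W+2\Delta_j)\le\frac W6+\frac{\Delta_0}2 .$$
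A unit of rented weight costs at most $d$ per window. By Lemma 1(a), $q\ge d/(4\bar\rho)$ and (5), all rented weights cost at most
$$\sum_{j,d}\frac d{n_j^2}\cdot\frac{d\,Y^{j,d}}q\le\bar\rho .$$

The conditional mean payoff in slot $t$ is $\langle e_t,u_t\rangle+(1-|e_t|)\langle p_t,u_t\rangle$. Hence $S_\tau(i^*)$ exceeds the sum of these means by at most
$$R+\frac W6+\frac{\Delta_0}2+\bar\rho=\frac R2+\frac{2\Delta_0}3+\bar\rho\le\Delta_0 .$$
Outside the event of Lemma 2, this difference is at most $T$. Taking expectations gives the bound $\Delta_0+1$. ∎

### B. Proof of Theorem 1

**Upper bound.** Suppose that $\bar\rho\ge\rho$ and $q=\lfloor d/(2\bar\rho)\rfloor\ge1$. Then $d/q>\rho$, so (1) forces $dn\le\rho^2$ for every $(d,q)$-blind family. By Proposition 1(b), PAS does not halt. The doubling policy thus uses only scales $\bar\rho<2\rho$.

Apply Proposition 1(a) to each run, conditionally on its start and with payoffs after slot $T$ set to zero. The bounds sum geometrically to $O(\rho\ell^{7/2})$.

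**Lower bound.** Fix a policy with worst-case regret $\mathcal R$. Its expected regret on any random payoff table is also at most $\mathcal R$.

First, let a fair coin in each slot give payoff $1$ to one of two fixed arms, with all other payoffs $0$. Khintchine's inequality gives $\mathcal R\ge\sqrt{T/8}$. This covers families of size at most $1$.

Now take a $(d,q)$-blind family of size $n\ge2$, and set
$$\delta=\tfrac14\min\{1/q,\sqrt{n/d}\}.$$
Remove one arm $o$ from the last nonempty layer. Define a table $\mathbb P_0$ of independent Bernoulli payoffs. In the $w$-th window of $d$ slots, the means are:

- $1/2$ for $o$ and for the arms of later layers;
- $1/2-\delta$ for the arms of $I_w$;
- $0$ for all other arms.

After the last window, all payoffs are $0$. For $i\in I_w$, define $\mathbb P_i$ in the same way, with two changes: arm $i$ has mean $1/2+\delta$ in window $w$, and all payoffs after that window are $0$.

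Within the windows, let $N'$ count plays of the current layer, and let $N''$ count plays of arms of mean $0$. Comparing with $o$ gives
$$\mathcal R\ge\delta\,\mathbb E_0N'+\tfrac12\mathbb E_0N''.$$
For $i\in I_w$, let $O_i$ count the slots of window $w$ in which the played arm sees $i$ in $G_d$. By (B1) and (B2), $\sum_iO_i\le N'+qN''$. Since $q\le1/(4\delta)$, some $i$ satisfies
$$\mathbb E_0O_i\le\frac{\mathcal R}{\delta(n-1)}\le\frac{2\mathcal R}{\delta n}.$$

A report of latency at least $d$ that is generated in this arm's window arrives after the window ends. By the chain rule, the Kullback–Leibler divergence between $\mathbb P_0$ and $\mathbb P_i$, for the history up to the end of that window, is at most
$$\mathbb E_0O_i\cdot2\delta\ln\frac{1+2\delta}{1-2\delta}\le16\delta^2\,\mathbb E_0O_i .$$
Let $N_i\le O_i$ count the plays of $i$ in its window. Pinsker's inequality gives
$$\mathbb E_iN_i\le\frac{2\mathcal R}{\delta n}+4d\sqrt{\frac{\delta\mathcal R}n}.$$

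Suppose that $\mathcal R\le\delta d/8$. Since $\delta^2d/n\le1/16$, the right side is at most $d/8+4d/\sqrt{128}<d/2$. Under $\mathbb P_i$, arm $i$ has the highest mean in every slot, and leads by at least $\delta$ in its window. Thus $\mathcal R\ge\delta d/2$, a contradiction. Hence
$$\mathcal R>\frac{\delta d}8=\frac1{32}\min\Big\{\frac dq,\sqrt{dn}\Big\}.\qquad∎$$

### C. Proof of Theorem 2

**Upper bound.** Restricting to the grid loses at most $1$. For $d>C$, blind families have size at most $1$. For $d\le C$, the graph is symmetric, so all arms of a blind family are pairwise more than $(\bar\rho/d)^{1/\beta}$ apart. Therefore
$$dn\le d\big(1+(d/\bar\rho)^{1/\beta}\big)\le T+C^{1+1/\beta}\bar\rho^{-1/\beta}\le\bar\rho^2 .$$
Proposition 1 applies, with $\ell=O(\beta^{-1}\log T)$.

**Lower bound.** The payoffs $u_t(x)=\frac12+\sigma_t(x-\frac12)$, with independent fair signs $\sigma_t$, force regret at least $\sqrt{T/8}$.

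For the second term, set all payoffs after slot $C$ to zero. No report arrives in time to be useful, and we apply the standard bump construction (cf. [14]).

Split $[0,1]$ into $m=\max\{2,\lceil C^{1/(2\beta+1)}\rceil\}$ equal cells with centers $x_i$. Put $\delta=(2m)^{-\beta}/2$, $f_0=0$ and $f_i(x)=\max\{0,\delta-|x-x_i|^\beta\}$. In instance $i$, let $u_t$ be $f_i+\zeta_t$ clipped to $[0,1]$, where the $\zeta_t$ are independent standard Gaussians. Every such function is $\beta$-Hölder, and $f_i$ vanishes outside cell $i$.

Some cell $i$ is played at most $C/m$ times in expectation during the first $C$ slots of instance $0$. Each play in that cell contributes divergence at most $\delta^2/2$. By Pinsker's inequality, its expected number of plays in instance $i$ is at most
$$\frac Cm+C\sqrt{\frac{\delta^2C}{4m}}\le\frac{3C}4 .$$
The mean of $y+\zeta_t$ clipped to $[0,1]$ has slope at least $1/3$ for $y\in[0,1]$. Every play outside cell $i$ thus loses at least $\delta/3$ against $x_i$. The regret is at least $\delta C/12=\Omega(C^{(\beta+1)/(2\beta+1)})$. ∎
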